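# The Fusion Depth Trade-off in Multimodal ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multimodal linear networks, the later the modalities are fused, the longer training ignores one of them. Zhang, Latham and Saxe (2024), who found this, hypothesized that early fusion has a cost of its own in nonlinear networks. We prove such a trade-off. We study deep networks with one ReLU layer, trained on the population loss from Gaussian initialization of scale $\varepsilon$. The target combines a dominant linear modality with a nonlinear modality that is uncorrelated with quadratic polynomials. The unimodal phase lasts forever if fusion occurs at layer 1. It lasts $\Theta(\log(1/\varepsilon))$ for fusion at layer 2, and $\Omega(\varepsilon^{-(L_f-2)})$ for fusion at a layer $L_f\ge3$. The best fusion point is therefore neither the earliest nor, beyond depth two, the latest. Early fusion fails despite unlimited data and training time, and increasing the width makes failure more likely. The cause is a cubic barrier in the loss, which holds because the random sizes of the neurons admit no nontrivial equal subset sums.

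## 1. Introduction

A multimodal network can learn one of its inputs and neglect the others (Wang et al., 2020; Huang et al., 2022). Zhang et al. (2024) analysed this *unimodal bias* in deep linear networks. They found a phase of training in which only one modality is used. The phase is essentially absent under early fusion and lengthens with the depth $L_f$ of the fusion layer. Given enough data it always ends. On this evidence, one should fuse as early as possible.

The same paper reports an experiment that points the other way. On a target that is linear in one modality and an XOR of the other, two-layer ReLU networks succeeded with late fusion but could fail with early fusion. Its authors closed with the hypothesis that fusion depth trades unimodal bias against the learning of modality-specific features. Their linear theory cannot address the second side of this trade-off.

We prove both sides in one family of networks. The duration of the unimodal phase is not monotone in $L_f$:

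| Fusion layer | Duration of the unimodal phase |
|---|---|
| $L_f=1$ | infinite |
| $L_f=2$ | $\Theta(\log(1/\varepsilon))$ |
| $L_f\ge3$ | $\Omega(\varepsilon^{-(L_f-2)})$ |

The first row is the new phenomenon. When the ReLU layer is shared, the linear modality captures every neuron. The network must then fan its neurons out to learn the second modality, and the residual rewards it for doing so. But fanning out by an angle $\vartheta$ costs $\vartheta^3$ in loss, while the reward is only $O(\vartheta^4)$.

Our contributions are as follows. (i) We identify the data statistic that decides whether the captured solution is a local minimum. (ii) For two-layer networks, we prove convergence to this minimum from random initialization, under an explicit condition that is independent of width and input dimension. (iii) We prove the table above for every depth and all layer widths, with no balanced or rank-one assumption on the initialization. (iv) For XOR-type tasks, where the captured solution is a saddle, we prove a plateau whose length grows polynomially with the dominance of the linear modality.

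### 1.1 Related Work

Huang et al. (2022) proved that modalities compete in *late* fusion networks. Work on shortcut learning (Shah et al., 2020; Pezeshki et al., 2021) studies simple features that predict the label and so remove the gradient for other features. Here the modalities are independent and both are needed, so the residual never becomes small.

Early alignment of neurons goes back to Maennel et al. (2018). The closest results to ours are by Boursier and Flammarion (2025a,b), who prove that alignment can lead arbitrarily wide ReLU networks to spurious stationary points. Their examples have finitely many inputs, none near the learned kinks, so small movements change no activation. Holzmüller and Steinwart (2022) use a similar gap. Our dominant input is Gaussian. Every rotation of a neuron changes activations and is felt by the second modality, so a different obstruction is needed.

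Spurious minima with Gaussian inputs were established by Safran and Shamir (2018). Zimmermann et al. (2026) construct one that persists at every width when output weights are positive; see also arXiv:2612.36301 on local attraction at all widths. Our result is global: it shows that training from random initialization reaches such a minimum, with output weights of both signs.

The cubic cost of spreading same-sign neurons, and the resulting $t^{-3}$ rate, appear in Xu and Du (2023). With both signs this cost can cancel, and our subset-sum argument rules that out. The quadratic reward is the splitting term of Fukumizu and Amari (2000). We also use balancing and rank-one structure (Du et al., 2018; Ji and Telgarsky, 2019), monotonicity of normalized correlations (Kumar and Haupt, 2024), and Łojasiewicz's length argument.

## 2. Problem Setup

### 2.1 Multimodal Data

Modality A is a scalar $z\sim\mathcal N(0,1)$. Modality B is an independent vector $\xi\in\mathbb R^d$ with a symmetric law, finite moments of all orders, and covariance $\Sigma\succ0$. The input is $x=(z,\xi)$ and the target is
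$$y=z+\kappa g(\xi),\qquad 0<\kappa\le1,$$
where $g$ is even, centred and square integrable. Evenness is natural because our networks compute only linear plus even functions (Zhang et al., 2025). Two statistics matter:
$$Q=\mathbb E[g(\xi)\,\xi\xi^\top],\qquad \lambda=\kappa\sup_{|u|=1}\mathbb E\big[|g(\xi)|\,(1+(u\cdot\xi)^2)\big].$$
Write $[t]_+=\max(t,0)$. We call $g$ *visible* if $\mathbb E[g(\xi)[b\cdot\xi]_+]\ne0$ for some $b$.

### 2.2 Multimodal Fusion ReLU Network

We use the architecture of Zhang et al. (2024), with a ReLU in the first hidden layer. For depth $L\ge2$ and fusion layer $L_f=1$,
$$f=W_L\cdots W_2[W_1x]_+ .$$
For $2\le L_f\le L$,
$$f=W_L\cdots W_{L_f+1}\Big(W^A_{L_f}\cdots W^A_2[W^A_1z]_++W^B_{L_f}\cdots W^B_2[W^B_1\xi]_+\Big)=f_A+f_B .$$
The output is scalar. Each ReLU layer has $h$ neurons, and the other widths are arbitrary.

### 2.3 Gradient Descent Dynamics

The weights $W$ follow gradient flow on $\mathcal L=\frac12\mathbb E(y-f)^2$. At points of nondifferentiability we use the Clarke subdifferential, and our results hold for every solution. The initialization is $W(0)=\varepsilon\overline W$, where $\overline W$ has independent standard Gaussian entries. Events refer to $\overline W$, and thresholds hidden in "sufficiently small" may depend on it.

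The least loss attainable from modality A alone is $\mathcal L_A=\frac12\kappa^2\mathbb Eg^2$, and the initial loss is about $\mathcal L_A+\frac12$. For a margin $\delta>0$ independent of $\varepsilon$, let
$$t_A=\inf\{t:\mathcal L\le\mathcal L_A+\tfrac14\},\qquad t_B=\inf\{t:\mathcal L\le\mathcal L_A-\delta\}.$$
The duration of the unimodal phase is $T=t_B-t_A$.

## 3. Two-Layer Multimodal ReLU Networks

### 3.1 Loss Landscape

An early fusion network of any depth can be written as $f=\sum_ia_i[\alpha_iz+b_i\cdot\xi]_+$, where $a=(W_L\cdots W_2)^\top$. Let $I_\pm=\{i:\pm\alpha_i>0\}$. We call $W$ *captured* if every $b_i=0$, every *mass* $\pi_i=a_i\alpha_i$ is positive, and the masses sum to one on each of $I_+$ and $I_-$. Then $f=z$.

The masses are *non-cancelling* if the equation
$$\sum_{i\in J_+}\pi_i=\sum_{i\in J_-}\pi_i,\qquad J_\pm\subseteq I_\pm,$$
holds only for $(J_+,J_-)=(\emptyset,\emptyset)$ and $(I_+,I_-)$.

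**Proposition 1.** *If $Q=0$, every captured point with non-cancelling masses is a local minimum. If $Q\ne0$, no captured point with $|I_+|,|I_-|\ge2$ is a local minimum.*

The proof is in Appendix B. Tilting neuron $i$ moves its kink from $z=0$ to $z=-b_i\cdot\xi/\alpha_i$. Unless the displaced kinks cancel, tilts of size $\vartheta$ spoil the fit to $z$ by order $\vartheta^3$. They explain an amount $O(\|Q\|\vartheta^2+\vartheta^4)$ of modality B.

### 3.2 Duration of the Unimodal Phase

**Theorem 2.** *Let $L=2$ and $\lambda\le\frac12$. There are $c,C,\delta>0$, depending only on the task, such that the following holds for every $h$. With probability at least $1-Ce^{-ch}$, for all sufficiently small $\varepsilon$:*

*(a) Early fusion. If $Q=0$, the weights converge to a local minimum at which $f=z$. In particular $\mathcal L(t)\ge\mathcal L_A$ for all $t$, and $T=\infty$.*

*(b) Late fusion. If $\xi$ is standard Gaussian and $g$ is visible, then $T=\Theta(\log(1/\varepsilon))$.*

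We give two examples.

**Parity.** Let $\xi$ be uniform on $\{\pm1\}^d$, for any $d\ge4$, and let $y=z+\frac14\xi_1\xi_2\xi_3\xi_4$. Then $Q=0$ and $\lambda=\frac12$. Early fusion never learns the parity.

**A realizable Gaussian task.** Let $\xi\sim\mathcal N(0,I_2)$ and
$$g=|\xi_1|+|\xi_2|-\big(|\xi_1+\xi_2|+|\xi_1-\xi_2|\big)/\sqrt2 .$$
Rotation by $\pi/4$ changes the sign of $g$, which forces $\mathbb Eg=0$ and $Q=0$. The target is a network of ten ReLU neurons, so zero loss is attainable. Once $\kappa$ is below an absolute constant, an early fusion student of any width converges to a spurious minimum, in the sense of Theorem 2(a).

## 4. Deep Multimodal ReLU Networks

### 4.1 Duration of the Unimodal Phase

**Theorem 3.** *Let $\xi$ be standard Gaussian and let $g$ be visible with $Q=0$. There are $c,C,\delta_0>0$, depending only on $g$ and $L$, with the following property. Set $\delta=\delta_0\kappa^2$ and fix $L_f$ and all widths. With probability at least $1-Ce^{-ch}$, for every sufficiently small $\kappa$, as $\varepsilon\to0$,*
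$$T=\infty\ \text{ if }L_f=1,\qquad T=\Theta\big(\log\tfrac1\varepsilon\big)\ \text{ if }L_f=2,\qquad T=\Omega\big(\varepsilon^{-(L_f-2)}\big)\ \text{ if }L_f\ge3 .$$

Thus $L_f=2$ is the unique optimum. One private ReLU layer protects the neurons of modality B from capture. Any further private layer makes their escape from initialization polynomially slow.

### 4.2 Early Fusion with a General Nonlinear Modality

The next result allows every $\xi$ and $g$ from Section 2.1, and does not take one limit before the other.

**Theorem 4.** *Let $L_f=1$, with any depth and widths. With probability $1-2^{1-h}$ there are $\varepsilon_0,\kappa_0,c,C>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $\kappa\le\kappa_0$,*
$$\mathcal L(t)\ge\mathcal L_A-C\kappa^3\qquad\text{for all }t\le t_A+c\kappa^{-3}.$$
*If $Q=0$, the weights converge to a local minimum at which $f=z$.*

Since $\mathcal L_A$ has order $\kappa^2$, only an $O(\kappa)$ fraction of modality B is explained during this plateau.

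The theorem also covers initialization of order one. Training on $\beta z+g(\xi)$ from scale $1$ is equivalent to taking $\kappa=1/\beta$ and $\varepsilon=\beta^{-1/L}$, with time multiplied by $\beta^{2-2/L}$. So when $Q=0$, a sufficiently dominant linear modality causes permanent bias. For XOR, where $Q\ne0$, a two-layer network has a plateau of length $\Omega(\beta^2)$. This is consistent with the experiment of Zhang et al. (2024), who varied the variance of $z$ rather than its coefficient.

## 5. Discussion

### 5.1 Scope

Our networks have one nonlinear layer and no biases. The thresholds on $\varepsilon$, and on $\kappa$ in Section 4, depend on the width, partly through the gaps between subset sums. These gaps are exponentially small in $h$. We make no claim for $h\to\infty$ at fixed $\varepsilon$, so there is no conflict with mean-field convergence results (Chizat and Bach, 2018).

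For $L_f=2$ we prove that a fixed fraction of modality B is learned, not all of it. For $L_f\ge3$ we prove only a lower bound on $T$, which suffices for the comparison.

### 5.2 Practical Insights

Early and late fusion fail in different ways. Deep private branches delay a modality. A shared nonlinear layer can lose it altogether, and then more data or longer training does not help. In this model the remedy is to keep the nonlinear layer private and to fuse immediately above it.

## Appendix A. Gradient Flow and Balancing Properties

Unless stated otherwise, constants may depend on $g$, the law of $\xi$, the architecture and $\overline W$. They do not depend on $\varepsilon$, $\kappa$, or the tolerance $\eta$ introduced in Appendix C. Hats denote unit vectors. The norm of a function is its $L^2$ norm, and $\varphi$ is the standard Gaussian density.

### A.1 Equations of Motion

Consider a ReLU neuron with incoming weights $w_i$ and outgoing weights $o_i$. Let $v^\top$ be the product of layers $L,\dots,3$ on its path, with $v=1$ if $L=2$. Put $a_i=v\cdot o_i$. Holding $r=y-f$ fixed, let $H(w)=\mathbb E[r\,[w\cdot x]_+]$, where $x$ is the input this neuron reads. Then
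$$\dot w_i\in a_i\,\partial H(w_i),\qquad \dot o_i=H(w_i)\,v .$$

Each element of $\partial H(w)$ has the form $\mathbb E[r\chi(x)x]$, where $\chi(x)$ is a subgradient of the ReLU at $w\cdot x$. Along an absolutely continuous curve and for fixed $x$, we have $\frac{d}{dt}[w\cdot x]_+=\chi\,\dot w\cdot x$ for almost every $t$, whichever subgradient is chosen. By Fubini's theorem the chain rule holds, and $\dot{\mathcal L}=-|\dot W|^2$.

The quantities
$$|o_i|^2-|w_i|^2,\qquad W_{l+1}^\top W_{l+1}-W_lW_l^\top\quad(l\ge2)\tag{1}$$
are conserved, and hence are $O(\varepsilon^2)$. At a fusion layer, $W_l$ means $[W^A_l\ W^B_l]$.

### A.2 The Correlation of a Shared Neuron

Let $w=(\alpha,b)$ and $G(w)=\mathbb E[y[w\cdot x]_+]$. The function $\psi(t)=\mathbb E|z+t|$ satisfies $|\psi'|\le1$, $\psi''=2\varphi$ and $\psi-t\psi'=2\varphi$. Define
$$\Gamma(\theta)=\kappa\,\mathbb E[g\,\psi(\theta\cdot\xi)],\qquad \Gamma_0(\theta)=2\kappa\,\mathbb E[g\,\varphi(\theta\cdot\xi)].$$
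Use $[t]_+=(t+|t|)/2$ and the symmetry of $x$. For $\alpha\neq0$, with $\theta=b/\alpha$ and $\pm=\operatorname{sgn}\alpha$,
$$G=\tfrac12\big(\alpha+|\alpha|\Gamma(\theta)\big),\qquad \nabla G=k\,(1,F),\qquad k=\tfrac12(1\pm\Gamma_0),\qquad F=\frac{\pm\nabla\Gamma}{1\pm\Gamma_0}.$$
The definition of $\lambda$ gives
$$|\Gamma_0|\le0.8\lambda,\qquad |\nabla\Gamma_0|\le\lambda/4,\qquad |\nabla\Gamma|\le\lambda/2,\qquad \|\nabla^2\Gamma\|\le0.8\lambda .$$
Both $\Gamma_0$ and $\nabla\Gamma$ vanish at $0$. Hence, for $\lambda\le\frac12$,
$$0.3\le k\le0.7,\qquad k=\tfrac12+O(|\theta|),\qquad F(0)=0,\qquad F\text{ is bounded and }\tfrac45\text{-Lipschitz}.\tag{2}$$
The bounds on $k$ also hold for the first coordinate of every Clarke subgradient at $\alpha=0$.

### A.3 Rank-One Structure

Let $\nu=(L-2)/2$. We use the clock $s$ given by $ds=|v|\,dt$, and write a prime for $d/ds$ along trajectories. Put $\tilde a_i=\hat v\cdot o_i$, so that $w_i'\in\tilde a_i\partial H(w_i)$.

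**Lemma 5.** *Let $W_2,\dots,W_L$ be a chain for which the quantities (1) are $O(\varepsilon^2)$. Suppose $\rho=\|W_2\|_F^2$ exceeds a large multiple of $\varepsilon^2$. Then every layer has squared norm $\rho+O(\varepsilon^2)$, and*
$$|v|=\rho^\nu\big(1+O(\varepsilon^2/\rho)\big),\qquad (I-\hat v\hat v^\top)W_2=O(\varepsilon),\qquad \tilde a_i^2=|w_i|^2+O(\varepsilon^2).$$
*If $L_f\le2$, then also $|\hat v'|=O(\varepsilon/\sqrt\rho)$.*

*Proof.* Traces of (1) give the norms. Let $v_l=(W_L\cdots W_l)^\top$. We show by downward induction that $W_l^\top W_l=\rho\,\hat v_l\hat v_l^\top+O(\varepsilon^2)$. This holds for the row $W_L$.

If it holds for $l+1$, then $W_lW_l^\top=\rho\,\hat v_{l+1}\hat v_{l+1}^\top+O(\varepsilon^2)$. Therefore $(I-\hat v_{l+1}\hat v_{l+1}^\top)W_l=O(\varepsilon)$, and $W_l^\top\hat v_{l+1}=v_l/|v_{l+1}|$ has squared norm $\rho+O(\varepsilon^2)$. This completes the induction and, with (1), proves the display.

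For the last claim let $\mathbf H=(H(w_i))_i=O(\sqrt\rho)$ and $v_{L+1}=1$. Then
$$\dot v=\sum_{l=3}^L|v_{l+1}|^2\,(W_{l-1}\cdots W_3)^\top(W_{l-1}\cdots W_2)\,\mathbf H .$$
The leftmost matrix in each term is $W_2$ or $W_3^\top$, and its projection orthogonal to $v$ is $O(\varepsilon)$. So the part of $\dot v$ orthogonal to $v$ is $O(\varepsilon\rho^{L-5/2})$. Divide by $|v|^2$. ∎

## Appendix B. The Loss near a Captured Point

Let $\mathcal K$ be a compact set of captured points with common sign sets $I_\pm$ and common non-cancelling masses $\pi^*$. Near $\mathcal K$ the loss is continuously differentiable. Define
$$\theta_i=b_i/\alpha_i,\quad \vartheta=\max_i|\theta_i|,\quad c_i=a_i|\alpha_i|,\quad m_\pm=\sum_{I_\pm}|c_i|,\quad \pi_i=|c_i|/m_\pm,\quad \mu_\pm=\sum_{I_\pm}\pi_i\theta_i,$$
$$D=\vartheta^3+\sum_\pm\big((m_\pm-1)^2+|\mu_\pm|^2\big),\qquad e=\mathcal L-\mathcal L_A,\qquad q=\kappa\|Q\|.$$

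**Lemma 6.** *There is a neighbourhood $U$ of $\mathcal K$ on which $e\ge-C_0q^3$, and on which $|\nabla\mathcal L|\ge c\,e^{2/3}$ whenever $e>C_0q^3$. If $q=0$, then $e\asymp D$ on $U$.*

*Proof.* Here $o(1)$ denotes a quantity that is small when $U$ is small. With $t_i=\theta_i\cdot\xi$,
$$f=\tfrac12\sum_i|c_i|(z+t_i)+\tfrac12\sum_ic_i|z+t_i| .$$
The first sum is odd in $x$ and the second is even. Thus
$$e=N/2-B,\qquad N=\|f-z\|^2,\qquad B=\tfrac12\sum_ic_i\Gamma(\theta_i).$$

*Step 1: expansion of $N$.* The product $(z+t)(z+t')$ is negative only between its roots. Hence
$$\mathbb E_z|z+t||z+t'|=1+tt'+|t-t'|^3J(t,t'),\qquad J=2\int_0^1u(1-u)\,\varphi\big(t+u(t'-t)\big)\,du .$$
Both $J-\varphi(0)/3$ and $(t\partial_t+t'\partial_{t'})J$ are $O(t^2+t'^2)$. Therefore $N=N_2+N_3+N_5$, where $N_5=O(\vartheta^5)$ and
$$N_2=\tfrac12\sum_\pm\big((m_\pm-1)^2+m_\pm^2\,\mu_\pm^\top\Sigma\mu_\pm\big),\qquad N_3=\frac{\varphi(0)}{12}\sum_{i,j}c_ic_j\,\mathbb E|t_i-t_j|^3 .$$

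*Step 2: the cubic term is positive.* First take $m_\pm=1$, $\pi=\pi^*$ and $\mu_\pm=0$. For fixed $\xi$, the signed measure $\sigma=\sum_ic_i\delta_{t_i}$ has zero mass and zero mean. So $p(u)=\frac12\sum_ic_i|u-t_i|$ has compact support, and $p''=\sigma$. The function $\frac1{12}\sum_ic_i|u-t_i|^3$ has second derivative $p$. Two integrations by parts give the classical spline identity
$$\sum_{i,j}c_ic_j|t_i-t_j|^3=12\int p^2 .$$

Thus $N_3\ge0$, with equality only if $\sigma=0$ for almost every $\xi$. In that case, group the indices by the value of $t_i$. Each group has zero signed mass, so by non-cancellation there is only one group. Since $\Sigma\succ0$, all the $\theta_i$ are equal, and they vanish because $\mu_\pm=0$. Homogeneity and compactness now give $N_3\ge c\,\vartheta^3$.

At a general point of $U$, replace the masses by $\pi^*$ and subtract from each $\theta_i$ the $\pi^*$-mean of its sign set. This changes $N_3$ and $\vartheta^3$ by at most
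$$o(1)\vartheta^3+C\vartheta^2(|\mu_+|+|\mu_-|)=o(1)D,$$
where we used $\vartheta^2|\mu|\le\vartheta^{1/2}(\vartheta^3+|\mu|^2)$. Hence
$$N_3\ge c\,\vartheta^3-o(1)D,\qquad N\asymp D .$$

*Step 3: a direction of increase.* Consider the curve $\theta_i\mapsto u\theta_i$, $m_\pm\mapsto1+u(m_\pm-1)$, with $\pi$ fixed. It can be realized by moving only first-layer weights. Its velocity $V$ at $u=1$ satisfies $|V|=O(N^{1/3})$, and the derivative of $N$ along it is
$$VN=2N_2+3N_3+o(1)D\ge(2-o(1))N .$$

*Step 4: the reward.* We have $\psi(t)=\psi(0)+\varphi(0)t^2+O(t^4)$ and $t\psi'(t)=2\varphi(0)t^2+O(t^4)$. Since $\mathbb Eg=0$,
$$B=\tfrac12\varphi(0)\kappa\sum_ic_i\,\theta_i^\top Q\theta_i+O(\kappa\vartheta^4),\qquad |B|+|VB|\le C(q\vartheta^2+\vartheta^4).\tag{3}$$

Suppose $N\ge C_1q^3$, with $C_1$ large. Since $\vartheta=O(N^{1/3})$, we get $|B|+|VB|\le N/8$. Then $e\asymp N$ and $Ve\ge N/2$, so $|\nabla\mathcal L|\ge c\,e^{2/3}$. If instead $N<C_1q^3$, then $\vartheta=O(q)$ and $|e|\le C_0q^3$. ∎

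**Proof of Proposition 1.** The first claim is Lemma 6. For the second, choose $u$ with $u^\top Qu\ne0$, and take the sign set on which $c_i$ has the sign of $u^\top Qu$. On that set put $\theta_i=\tau x_iu$, for nonzero scalars $x_i$ with $\sum\pi_ix_i=0$. Leave everything else unchanged. Steps 1 and 4 do not use non-cancellation, and they give $N=O(|\tau|^3)$ and $B\ge c\kappa\tau^2$ for small $\tau$. So $e<0$. ∎

**Lemma 7.** *Suppose the trajectory is sufficiently close to $\mathcal K$ at time $t_1$. If $q>0$, it stays in $U$ until time $t_1+cq^{-3}$. If $q=0$, it stays in $U$ forever and converges to a local minimum with $f=z$.*

*Proof.* While $e>C_0q^3$, Lemma 6 gives $\frac d{dt}e^{1/3}\le-c|\dot W|$. This part of the path has length $O(|e(t_1)|^{1/3})$, which is small.

Afterwards, the loss can fall by at most $2C_0q^3$ inside $U$. By the Cauchy–Schwarz inequality, the length travelled in a further time $t$ is at most $(2C_0q^3t)^{1/2}$. This proves the bounds on the exit time.

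If $q=0$, the path has finite length, so it converges. Moreover $\dot e\le-c\,e^{4/3}$, so the limit has $e=D=0$. It is a local minimum because $e\ge0$ on $U$. ∎

## Appendix C. Escape from Initialization

The *A-neurons* are those that read $z$, and $\alpha\in\mathbb R^h$ lists their weights on $z$. For $L_f\ge2$ we set $\theta_i=0$. We treat two situations:

- **(I)** Any architecture, with $\varepsilon$ and $\kappa$ sufficiently small.
- **(II)** $L=2$ and $\lambda\le\frac12$, with $\varepsilon$ sufficiently small.

**Lemma 8.** *In each situation, almost every $\overline W$ determines a unit vector $\alpha^*$ with nonzero entries and the following property. For every $\eta>0$, with "sufficiently small" depending on $\eta$, there is a time $t_0$ at which all weights are $O_\eta(\varepsilon)$ and*
$$a_i\alpha_i>0,\qquad \varepsilon/|\alpha_i|\le\eta,\qquad |\theta_i|\le\eta,\qquad |\hat\alpha-\alpha^*|\le\eta .\tag{4}$$
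*The signs of the $\alpha_i^*$ are independent and identically distributed. They are fair in (I), and both have positive probability in (II). When both occur, the masses $\pi^*_i=\alpha_i^{*2}/\sum_{j\in I_\pm}\alpha_j^{*2}$ are almost surely non-cancelling.*

*In (I), a private B branch is within $\eta\varepsilon$ of its initial value at $t_0$. If $L_f=2$, then $\hat v$ is within $\eta$ of a unit vector $v^*$ that is independent of the initial B weights.*

*Proof in situation (I).* Divide the weights by $\varepsilon$ and multiply time by $\varepsilon^{L-2}$. On bounded sets the velocity is $\nabla P+O(\kappa+\varepsilon^L)$, where $P=\frac12a\cdot\alpha$. By Grönwall's inequality it suffices to study gradient ascent on $P$. This is a linear network on the A path, with all other weights frozen. Along it, $P$ increases and $\frac d{dt}|W|^2=2LP$.

If $P$ is ever positive, then $|W|\to\infty$. The points of a ball whose orbits keep $P\le0$ form a forward-invariant set of finite volume. Since $P$ is multilinear, the flow preserves volume. By Poincaré recurrence, almost all such points are recurrent. They are then stationary, because $P$ increases strictly along other orbits. Stationary points form a null set, so almost every orbit has $P>0$ eventually.

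In this linear network, $W_2^\top W_2-\alpha\alpha^\top$ is also conserved. Lemma 5 with $\varepsilon=1$ then gives $\tilde a\tilde a^\top=\alpha\alpha^\top+O(1)$. Since $\tilde a\cdot\alpha>0$, we get $\tilde a=\alpha+O(1/|\alpha|)$, and therefore
$$\alpha'=\alpha/2+O(1/|\alpha|).$$
So $|\alpha|$ grows exponentially in $s$, and $\hat\alpha$ converges to some $\alpha^*$. By Lemma 5, $\hat v$ converges too.

The flow and the initial law are invariant under $(\alpha,W_2)\mapsto(O\alpha,W_2O^\top)$ for orthogonal $O$. Hence $\alpha^*$ is uniform on the sphere. Stopping the limit orbit late enough gives (4) and the remaining claims, apart from non-cancellation.

*Proof in situation (II).* After division by $\varepsilon$, the trajectories are equicontinuous on bounded time intervals. In every limit, each A-neuron solves
$$\dot a=G(w),\qquad \dot w\in a\,\partial G(w).$$
For late fusion $G=\alpha/2$, which is a special case of what follows.

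If $a=G(w)=0$ at some time, the solution is constant, by Grönwall's inequality for $|a|+|G|$. Otherwise the zeros of $a$ are isolated. Between them, (2) shows that $\alpha$ is strictly monotone and $db/d\alpha=F(b/\alpha)$.

This equation has unique solutions, even through $\alpha=0$, by Nagumo's argument. The difference $\Delta$ of two solutions that agree at $0$ satisfies $|\Delta|\le C|\alpha|$ and $|d\Delta/d\alpha|\le\frac45|\Delta|/|\alpha|$. Thus $|\Delta(\alpha)|\le C|\alpha_0|\,|\alpha/\alpha_0|^{4/5}$, which tends to zero as $\alpha_0\to0$.

So $w$ moves on a single curve. Parametrize it by $\tau$ with $d\alpha/d\tau=k$. Then $\dot\tau=a$ and $\ddot\tau=G$, where $dG/d\tau=|\nabla G|^2$ lies between two positive constants. This is an inverted oscillator with a Lipschitz force. Its solution is unique, so the rescaled trajectories converge to it.

For each $w(0)$, all but at most two values of $a(0)$ avoid the separatrix. For these, $|\alpha|\to\infty$ and eventually $a\alpha>0$. From $\alpha\,d\theta/d\alpha=F(\theta)-\theta$ and (2), we get $|\theta|=O(|\alpha|^{-1/5})$. Conservation of $a^2-|w|^2$ now gives
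$$\dot\alpha/\alpha=\tfrac12+O(|\alpha|^{-1/5}).$$
Therefore $e^{-t/2}\alpha_i\to A_i\neq0$. Set $\alpha^*=A/|A|$, which gives (4).

The $A_i$ are independent and identically distributed. Each sign occurs on an open set of initial conditions, namely where $a$ and $G(w)$ both have that sign. Each $A_i$ is positively homogeneous of degree one in its initial condition. Given the initial directions, the $|A_i|$ therefore have densities.

*Non-cancellation.* In both situations $\alpha^*$ is the normalization of a vector whose absolute entries, given their signs, are independent and have densities. If $J_+$ is a nonempty proper subset of $I_+$, then $\sum_{J_+}\pi_i^*$ is strictly increasing in any one of these entries indexed by $J_+$. So it almost surely differs from every $\sum_{J_-}\pi_i^*$. If $J_+$ is empty or all of $I_+$, equality forces the same for $J_-$. ∎

From now on we assume that both signs occur, and we start the clock $s$ at $t_0$. Put
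$$M_\pm=\sum_{I_\pm}\alpha_i^2,\qquad S=M_++M_-,\qquad m_\pm=\sum_{I_\pm}a_i\alpha_i .$$

## Appendix D. Early Fusion

### D.1 A Two-Dimensional Reference System

We will compare the masses with solutions of
$$(\log M_\pm)'=1-S^\nu M_\pm .\tag{5}$$
In terms of $\Delta=\log(M_+/M_-)$, this reads
$$\Delta'=-S^{\nu+1}\tanh\tfrac\Delta2,\qquad (\log S)'=1-\tfrac12S^{\nu+1}\big(1+\tanh^2\tfrac\Delta2\big).$$
Every positive solution converges to $\Delta=0$, $S^{\nu+1}=2$, where $S^\nu M_\pm=1$. The linearization there has eigenvalues $-1$ and $-(\nu+1)$. Thus this point is a hyperbolic sink, and convergence to it is uniform on compact sets.

### D.2 Proof of Theorems 2(a) and 4

Let $\zeta=\vartheta+\max_i\varepsilon^2/\alpha_i^2$, which is $O(\eta)$ at $s=0$. Work while $\zeta$ is small and $S$ is bounded. The signs then persist, and Lemma 5 gives
$$\tilde a_i/\alpha_i=1+O(\zeta),\qquad m_\pm=S^\nu M_\pm\,(1+O(\zeta)).$$

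Setting all $b_i$ to zero turns $f$ into $m_+[z]_+-m_-[-z]_+$ and changes it by $O(S\vartheta)$ in norm. Tilting neuron $i$ changes its activation only where $|z|\le|\theta_i\cdot\xi|$. Hence, for $i\in I_\pm$,
$$\nabla H(w_i)=\nabla G(w_i)-(m_\pm/2,\,0)+O(S\vartheta).$$
By (2), it follows that
$$(\log\alpha_i^2)'=1-S^\nu M_\pm+O(\zeta),\qquad \theta_i'=\frac{\tilde a_i}{\alpha_i}\Big(k\,\big(F(\theta_i)-\theta_i\big)+O(S\vartheta)\Big).$$
In particular $\vartheta'\le(-c+CS)\,\vartheta$.

Fix a small constant $S_1$. While $S\le S_1$, each $\alpha_i^2$ grows at rate at least $\frac12$ and $\zeta$ decays exponentially. So $\int\zeta\,ds=O(\eta)$ and $\int S\,ds=O(1)$. When $S$ reaches $S_1$, the pair $(M_+,M_-)$ therefore lies in a compact subset of the open quadrant, independent of $\eta$.

From there, (5) reaches any prescribed neighbourhood of the sink in bounded time. On such an interval $\zeta$ remains $O(\eta)$, so the true masses stay within $O(\eta)$ of a solution of (5). Throughout, the ratios $\alpha_i^2/\alpha_j^2$ within a sign set change by a factor $1+O(\eta)$. All layers are bounded, by Lemma 5.

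Let $\mathcal K$ be the set of captured points with the signs of $\alpha^*$, masses $\pi^*$, and norm at most a sufficiently large constant. We have shown that, for small $\eta$, the trajectory comes as close to $\mathcal K$ as Lemma 7 requires, at some time $t_1\ge t_A$.

Lemmas 6 and 7 and monotonicity of the loss now give Theorem 4 in situation (I), and Theorem 2(a) in situation (II). They also give the case $L_f=1$ of Theorem 3. The stated probabilities are those of both signs occurring. ∎

## Appendix E. Intermediate and Late Fusion

### E.1 When Is the First Modality Learned?

Let $\ell=\log(1/\varepsilon)$, and let $\omega$ be the squared norm of the B branch. If $L_f=2$, apply Lemma 5 to the chain with $W_2=[W_2^A\ W_2^B]$. If $L_f\ge3$, apply it to the A path, which is valid while $\omega=O(\varepsilon^2)$.

In both cases $\rho=S+O(\omega+\varepsilon^2)$ and $\|f_B\|=O(\omega)$. For $i\in I_\pm$ we have $\partial H(\alpha_i)=(1-m_\pm)/2+O(\|f_B\|)$. Consequently
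$$m_\pm=S^\nu M_\pm+O(\omega+\varepsilon^2),\qquad (\log\alpha_i^2)'=1-S^\nu M_\pm+O\big(\omega+\max_j\varepsilon^2/\alpha_j^2\big).\tag{6}$$

Suppose $\omega=O(\varepsilon^{1/2})$ for $s\le3\ell$. The argument of Appendix D.2 shows that $S\asymp_\eta\varepsilon^2e^s$ until $S=S_1$. Both $t_A$ and the arrival in any fixed neighbourhood of the sink occur at $s=2\ell+O_\eta(1)$. From $t_A$ on, $ds/dt=|v|\asymp1$ while the masses remain under this control.

We will also use
$$\sqrt{2\mathcal L}\ge\sqrt{2\mathcal L_A}-\|f_B\|,\tag{7}$$
which holds because $g$ is centred and independent of $z$.

### E.2 Fusion at $L_f\ge3$

Write $K=L_f$, and let $W_B$ denote the B weights. Work until $|W_B|$ first reaches twice its value at $t_0$. Until then $\|f_B\|=O(\varepsilon^K)$, and by (7) the time $t_B$ has not occurred.

The product of the post-fusion layers has norm $O(S^{(L-K)/2})$, and $|v|\asymp S^{(L-2)/2}$. Hence
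$$|W_B|'\le C\,S^{-(K-2)/2}\,|W_B|^{K-1}.$$
Let $t_1\ge t_A$ be the time of arrival in a small neighbourhood of the sink. Up to $t_1$, the integral of $S^{-(K-2)/2}$ is $O((\eta/\varepsilon)^{K-2})+O(1)$. For small $\eta$, the norm $|W_B|$ therefore grows by a factor of at most $\frac32$ before $t_1$.

Near $W(t_1)$, the excess loss $e=\mathcal L-\mathcal L_A$ satisfies $e=\frac14\sum_\pm(1-m_\pm)^2+O(\varepsilon^K)$. Differentiating in the $\alpha_i$ gives
$$|\nabla\mathcal L|^2\ge c\,(e-C\varepsilon^K),\qquad e\ge-C\varepsilon^K .$$
As in Lemma 7, the path has length $O(|e(t_1)|^{1/2})$ until $e\le2C\varepsilon^K$. It travels a further $O(\varepsilon)$ in time $\varepsilon^{2-K}$.

The weights therefore stay near $W(t_1)$ on this time scale, and $\frac d{dt}|W_B|\le C|W_B|^{K-1}$. Doubling takes time at least $c\,\varepsilon^{2-K}$ after $t_1$. This proves the case $L_f\ge3$ of Theorem 3. ∎

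### E.3 Fusion at $L_f=2$

Here $\xi$ is standard Gaussian. Let
$$G_B(b)=\kappa\,\mathbb E[g\,[b\cdot\xi]_+],\qquad \gamma=\max_{|b|=1}|G_B(b)| .$$
Then $\gamma\asymp\kappa$ by visibility, and $\gamma\le\lambda/4\le\frac18$.

Call a B-neuron *favourable* if, at initialization and with $\tilde a_j=v^*\cdot o_j$,
$$\operatorname{sgn}(\tilde a_j)\,G_B(\hat b_j)>0.9\gamma,\qquad 0.9<|\tilde a_j|/|b_j|<1.1 .$$
Given $v^*$, neurons are favourable independently, with a positive probability that depends only on $g$. Assume one exists. In situation (I) it is still favourable at $t_0$, for small $\eta$ and $\kappa$. In situation (II) we have $v=1$ and follow it from $t=0$; the residual equals $y+o(1)$ until $t_0$.

Now fix $\eta$ and $\kappa$. The symbols $O(1)$ and $o(1)$ refer to $\varepsilon\to0$.

**Equations.** Let $\bar r=\mathbb E[z-f_A]=(m_--m_+)/\sqrt{2\pi}$. By independence, a B-neuron sees
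$$H(b)=G_B(b)+\bar r\,|b|/\sqrt{2\pi}-\mathbb E\big[f_B\,[b\cdot\xi]_+\big].$$
Put $Z=(\tilde a_j,b_j)_j$, $P_B=\sum_j\tilde a_jG_B(b_j)$ and $R=P_B/|Z|^2$. Lemma 5 gives $\omega=|Z|^2+O(\varepsilon^2)$ and $\tilde a_j'=H(b_j)+O(\varepsilon|\hat v'|)$. Thus
$$Z'=V+E,\qquad V\in\partial P_B(Z),\qquad |E|\le C(|\bar r|+|Z|^2)|Z|+O(\varepsilon|\hat v'|).\tag{8}$$

For $2\ell\le s=O(\ell)$, and while $|Z|$ is below a small constant, (6) and stability of the sink give
$$|m_\pm-1|\le O(1)\,e^{-c(s-2\ell)}+C|Z|^2+C\int_0^se^{-c(s-u)}|Z(u)|^2du+O(\varepsilon^2).\tag{9}$$
The constants $c,C$ in (8) and (9) depend only on $L$.

Let $s_1$ be the earlier of $2\ell/\gamma$ and the first time at which $|Z|=\varepsilon^{1/4}$. On $[0,s_1]$, Appendix E.1, Lemma 5 and (9) show that
$$\int|Z|^2=o(1),\qquad \int|\bar r|=O(1),\qquad \int|\hat v'|\le C\eta+o(1),$$
and that $\bar r=o(1)$ outside $[\ell,3\ell]$.

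**Step 1: the favourable neuron grows.** Omit its index, and put $X=|\tilde a|+|b|$ and $Y=|\tilde a|-|b|$. With $u=\operatorname{sgn}(\tilde a)H(\hat b)$,
$$X'=uX+O(\varepsilon|\hat v'|),\qquad Y'=-uY+O(\varepsilon|\hat v'|).$$
The term of $H$ containing $\bar r$ is radial, so it does not turn $b$. While $|\tilde a|/|b|\in[\frac12,2]$, we therefore have $(\operatorname{sgn}(\tilde a)G_B(\hat b))'\ge-C|Z|^2$. Hence $u\ge0.8\gamma-C|\bar r|-o(1)$.

On $[0,\ell]$ this makes $u$ positive. Up to errors $O(\eta\varepsilon)$, $X$ increases and $|Y|$ decreases, so the ratio stays in $[\frac12,2]$. Afterwards $X\gg\varepsilon$, and $XY=O(\varepsilon^2)$ keeps the ratio near one.

Thus $X\ge\varepsilon\,e^{0.8\gamma s-O(1)}$ on $[0,s_1]$. It follows that $s_1<2\ell/\gamma$ and $|Z(s_1)|=\varepsilon^{1/4}$.

**Step 2: the lower bound on $T$.** Euler's identity $V\cdot Z=2P_B$ gives
$$(\log|Z|)'=2R+O(|\bar r|+|Z|^2+|\hat v'|),\qquad 2R\le\gamma\le\tfrac18 .\tag{10}$$
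So $|Z|\le\varepsilon\,e^{s/8+O(1)}$ on $[0,s_1]$, and $s_1\ge6\ell-O(1)$. By (7), $t_B$ comes after $s_1$, whereas $t_A$ occurs at $s=2\ell+O(1)$. Hence $T=\Omega(\ell)$.

**Step 3: the upper bound on $T$.** Between $3\ell$ and $s_1$, the norm $|Z|$ grows by a factor at least $e^{3\ell/8-O(1)}$, in time at most $2\ell/\gamma$. By (10), $R\ge\gamma/12$ at some time $s_2$ in this interval.

In the rest of the proof, $c$ and $C$ depend only on $g$ and $L$. The vector $V-2RZ$ is orthogonal to $Z$ and has norm at most $C\gamma|Z|$. For $s\geq s_2$, equation (8) therefore gives
$$R'=\frac{|V-2RZ|^2+(V-2RZ)\cdot E}{|Z|^2}\ \ge\ -C\gamma\,(|\bar r|+|Z|^2)-O(\varepsilon).$$

Continue from $s_2$ while $R\ge\gamma/24$ and $|Z|^2\le c_1\gamma$, where $c_1$ is small. By (9) and (10), $|Z|$ grows at rate at least $c\gamma$. So this stage lasts $O(\ell)$, and over it
$$\int(|Z|^2+|\bar r|)\le Cc_1+o(1).$$
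Thus $R$ falls by at most $Cc_1\gamma+o(1)$, which is less than $\gamma/24$. The stage must end with $|Z|^2=c_1\gamma$. At that time, by (9),
$$\mathcal L-\mathcal L_A=\tfrac12\|z-f_A-f_B\|^2-|v|\,R\,|Z|^2\le Cc_1^2\gamma^2-c\,c_1\gamma^2+o(1).$$
For small $c_1$ this is at most $-\delta_0\kappa^2$, with $\delta_0$ depending only on $g$ and $L$. Since $ds/dt\asymp1$, we obtain $T=O(\ell)$.

This proves Theorem 2(b) and completes the proof of Theorem 3. ∎
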